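# A short proof of Nychka's theorem on the mean posterior variance of a smoothing spline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nychka showed that the estimated mean posterior variance of a cross-validated smoothing spline, divided by the smallest expected mean squared error, converges in probability to a constant. His theorem concerns splines of order $m$ and regression functions in $W_2^{2m}$ that have nonzero roughness and satisfy the natural (or periodic) boundary conditions. The smoothing parameter is kept above a cut-off that tends to zero. We give a short, self-contained proof in the same setting, assuming only four moments of the errors and a continuous positive design density. Because the residual sum of squares is monotone in the smoothing parameter, Chebyshev's inequality at about $(\log n)^2$ points locates the minimum of the cross validation function. The traces of the hat matrix are found by counting dimensions, and the bias by one use of the normal equations.

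*Subject Classification:* Primary 62G05, Secondary 62G15.

*Key Words and Phrases:* Smoothing spline, posterior variance, generalized cross validation, risk estimate.

## 1. Introduction

Suppose that
$$Y_i=f(t_i)+e_i,\qquad i=1,\dots,n,$$
where the knots $t_i\in[0,1]$ may depend on $n$. The errors are independent of each other and of the knots, and have one fixed distribution with mean $0$ and variance $\sigma^2>0$. For $m\ge1$ put $J(v,h)=\int_0^1v^{(m)}h^{(m)}\,dt$ and $J(h)=J(h,h)$. The smoothing spline $f_\lambda$ minimizes
$$\frac1n\sum_{i=1}^n[Y_i-h(t_i)]^2+\lambda J(h)\tag{1.1}$$
over a space $\mathcal H$. For the *natural* spline, $\mathcal H=W_2^m[0,1]$. For the *periodic* spline, $\mathcal H$ is the subspace on which $h^{(j)}(0)=h^{(j)}(1)$ for $0\le j<m$. The vector of fitted values is $A(\lambda)Y$, where $A(0)$ and $A(\infty)$ are defined as limits.

Under the prior of Wahba (1978), the values of $f$ at the knots have posterior covariance $\sigma^2A(\lambda)$, so their mean posterior variance is $\sigma^2\operatorname{tr}A(\lambda)/n$. Let
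$$T_n(\lambda)=\frac1n\sum_{i=1}^n[f_\lambda(t_i)-f(t_i)]^2,$$
and let $\lambda^o$ minimize $ET_n(\lambda)$ over $[0,\infty]$. To account for the good coverage of her Bayesian intervals, Wahba (1983) conjectured that the mean posterior variance at $\lambda^o$ is close to $ET_n(\lambda^o)$.

In practice $\lambda^o$ and $\sigma^2$ are estimated. Given a cut-off $\lambda_n>0$, let $\hat\lambda$ minimize the generalized cross validation function $V$ over $[\lambda_n,\infty]$, where
$$V(\lambda)=\frac{\frac1n\|(I-A(\lambda))Y\|^2}{[\frac1n\operatorname{tr}(I-A(\lambda))]^2},\qquad\text{and put}\qquad\hat\sigma^2=\frac{\|(I-A(\hat\lambda))Y\|^2}{\operatorname{tr}(I-A(\hat\lambda))}.$$
The following theorem contains the main result of Nychka's report (Mimeograph Series no. 1688, cited below as [N]).

**Theorem 1.1.** *Let the knots be a random sample from a density $g$ that is continuous and strictly positive on $[0,1]$. Let $Ee_1^4<\infty$, and let $\lambda_n$ be of exact order $n^{-4m/5}$. Suppose that $f\in W_2^{2m}[0,1]$, that $J(f)>0$, and that*
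$$\begin{aligned}&f^{(j)}(0)=f^{(j)}(1)=0,&&m\le j<2m&&\text{(natural spline)},\\&f^{(j)}(0)=f^{(j)}(1),&&0\le j<2m&&\text{(periodic spline)}.\end{aligned}\tag{1.2}$$
*Then*
$$\frac{\hat\sigma^2\operatorname{tr}A(\hat\lambda)/n}{ET_n(\lambda^o)}\xrightarrow{P}K=\frac{2m}{2m-1}\cdot\frac{4m}{4m+1}.\tag{1.3}$$
*The expectation $ET_n$ may be either conditional on the knots or averaged over them.*

Theorem 1.1 of [N] assumes in addition that $m\ge2$, $Ee_1^8<\infty$ and $g\in C^\infty$. It prints the reciprocal of $K$. This is a misprint, and Theorem 2.1 and the proofs in [N] have the value (1.3). The condition $J(f)>0$ is implicit in [N], whose condition (F3) requires a nonzero bias. Without it, $ET_n$ has no finite minimizer.

The second result of [N] is a consistent estimate of the risk. Let
$$S_n^2=\frac1n\sum_{i=1}^ne_i^2,\qquad\hat S_n^2=\frac{\|(I-A(\hat\lambda))Y\|^2}{\operatorname{tr}(I-\mathcal CA(\hat\lambda))},\qquad\mathcal C=2-\frac1K.$$

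**Theorem 1.2.** *Under the hypotheses of Theorem 1.1,*
$$\frac{\hat S_n^2-S_n^2}{ET_n(\lambda^o)}\xrightarrow{P}0\qquad\text{and}\qquad\frac{V(\hat\lambda)-\hat S_n^2}{ET_n(\lambda^o)}\xrightarrow{P}1.\tag{1.4}$$

In [N], Theorem 1.2 is proved through five lemmas, and Theorem 1.1 is deduced from it. The abstract of the journal version (Nychka, 1990) describes the same route. The hardest steps in [N] are quoted from elsewhere. Uniform approximations to the random functions $T_n$ and $V$ come from Speckman (1983) and from the Gaussian approximation theory of Cox (1984). The traces come from Cox's comparison with a differential operator, together with eigenvalue asymptotics in Naimark (1967).

The proof below uses none of these results. Its only uniform stochastic estimate concerns the residual sum of squares. Unlike $T_n$ and $V$, this function is monotone in $\lambda$. A variance bound on a small grid therefore controls it on a whole interval, and its value at one point rules out all large $\lambda$. The random loss $T_n$ is never analyzed, and (1.3) is reached without $\hat S_n^2$. Theorem 1.2 then takes two more lines. Beyond elementary facts, we quote only the Sobolev interpolation inequality and the Dvoretzky–Kiefer–Wolfowitz inequality.

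The individual devices are known. Passing from a grid to an interval by monotonicity is the argument of the Glivenko–Cantelli theorem. The ordering of the matrices $A(\lambda)$ underlies the optimality theorems of Li (1986) and Kneip (1994), which make stronger assumptions on the errors and do not supply the constant $K$. Lemma 3.1 is a standard quadrature bound; see Eggermont and LaRiccia (2006, Lemma 4), who also use energy estimates like the one in Section 5. Lemma 3.2 combines Weyl–Courant bracketing (Courant and Hilbert, 1953, Chapter VI) with a partition in the manner of Birman and Solomyak (1967). Spline eigenvalues were studied earlier by Utreras (1983) and Speckman (1985). Finally, the variance calculation at the single point $\lambda^o$, and the use of a scale-free function such as $\psi$ in (3.6), both appear in [N].

Section 2 states a general theorem. Section 3 contains three lemmas, and Section 4 proves the theorem from them. Section 5 computes the bias and deduces Theorems 1.1 and 1.2.

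## 2. General Theorem

Unless stated otherwise, the knots are now nonrandom. We write $a\sim b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$. Let $G_n$ be the empirical distribution function of the knots. Let $G$ be a distribution function with a continuous, strictly positive density $g$ on $[0,1]$, and set $D_n=\sup|G_n-G|$. With $\mathbf f=(f(t_1),\dots,f(t_n))'$, the mean squared bias is
$$b^2(\lambda)=\tfrac1n\|(I-A(\lambda))\mathbf f\|^2.$$
Call a sequence $\lambda=\lambda(n)$ *admissible* if $\lambda\ge\lambda_n$ and $\lambda\to0$. The conditions are as follows.

**(C1)** $Ee_1^4<\infty$.

**(C2)** $D_n\lambda_n^{-1/(2m)}\to0$ and $\lambda_n\ll n^{-2m/(4m+1)}$.

**(C3)** For some $\gamma>0$, $b^2(\lambda)\sim\gamma\lambda^2$ along every admissible sequence.

**Theorem 2.1.** *For a natural or periodic spline of order $m\ge1$, conditions (C1)–(C3) imply (1.3) and (1.4).*

This covers the general theorem of [N], whose conditions (F1) and (F3) imply (C1) and (C3). For designed knots, [N] has $D_n=O(1/n)$ and $\lambda_n$ of order $n^{-4m/5}\log n$, so (C2) holds. For random knots, $\lambda_n$ is of order $n^{-2m/5}(\log n)^m$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990),
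$$P(D_n>x)\le2e^{-2nx^2},\tag{2.1}$$
then gives (C2) almost surely when $m\ge2$, and we may condition on the knots. In this case [N] needs $m\ge2$ as well. Its proof uses $\lambda^o\ge\lambda_n$, which fails for that cut-off when $m=1$.

## 3. Preliminary Results

Write $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_G$ for the inner products of $L^2(G_n)$ and $L^2(G)$, and put
$$\|h\|_\lambda^2=\|h\|_G^2+\lambda J(h).$$
For a vector $y$, let $\|y\|_n^2=\|y\|^2/n$.

We first recall the diagonal form of $A(\lambda)$ (Demmler and Reinsch, 1975). Take $n$ so large that there are more than $m$ distinct knots. Every vector of the form $y=(h(t_1),\dots,h(t_n))'$ with $h\in\mathcal H$ has a unique interpolant $h_y\in\mathcal H$ of least $J$, and $h_y$ is linear in $y$. The minimizer of (1.1) is one of these interpolants.

Let $\rho_j\ge0$ be the eigenvalues of the quadratic form $J(h_y)$ relative to $\|y\|_n^2$. If the vectors $y$ do not fill $\mathbb R^n$, as happens with tied knots, set $\rho_j=\infty$ on their orthogonal complement. Minimizing (1.1) coordinatewise shows that $A(\lambda)$ has eigenvalues $(1+\lambda\rho_j)^{-1}$ in an orthogonal basis that does not depend on $\lambda$. Hence $0\le A(\lambda)\le I$, and for every $y\in\mathbb R^n$ and $k=1,2$,
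$$\|(I-A(\lambda))y\|\ \text{ is nondecreasing and }\ \operatorname{tr}A(\lambda)^k\ \text{ is nonincreasing in }\lambda.\tag{3.1}$$

**Lemma 3.1.** *There is a constant $C$, depending only on $m$ and $g$, such that for $0<\lambda\le1$ and $v,h\in\mathcal H$,*
$$|\langle v,h\rangle_n-\langle v,h\rangle_G|\le CD_n\lambda^{-1/(2m)}\|v\|_\lambda\|h\|_\lambda.$$

*Proof.* Integration by parts shows that the left side equals
$$\Big|\int_0^1(G_n-G)(vh)'\,dt\Big|\le D_n\big(\|v'\|_2\|h\|_2+\|v\|_2\|h'\|_2\big),$$
where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. The Sobolev interpolation inequality (Adams and Fournier, 2003, Theorem 5.2) states that
$$\delta\|h'\|_2\le C_m\big(\|h\|_2+\delta^m\|h^{(m)}\|_2\big),\qquad h\in W_2^m[0,1],\quad0<\delta\le1.$$
Apply it to $v$ and $h$ with $\delta=\lambda^{1/(2m)}$, and use $\min g>0$. ∎

For $k=1,2$ define
$$\phi_k(s)=(1+s^{2m})^{-k},\qquad\ell_k=\int_0^\infty\phi_k\,ds,\qquad c=\frac1\pi\int_0^1g^{1/(2m)}dt,\qquad\mu_k(\lambda)=\frac{c\,\ell_k}{n\lambda^{1/(2m)}}.$$
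Integration by parts gives $\ell_k=\int_0^\infty s|\phi_k'(s)|\,ds$. Since $s|\phi_1'|=2m(\phi_1-\phi_2)$, we have $\ell_1=2m(\ell_1-\ell_2)$. Therefore
$$\mu_2=\Big(1-\frac1{2m}\Big)\mu_1.\tag{3.2}$$

**Lemma 3.2.** *Under (C2), $\frac1n\operatorname{tr}A(\lambda)^k\sim\mu_k(\lambda)$ along every admissible sequence, for $k=1,2$.*

*Proof.* For a finite measure $\nu$ and $x>0$, let $N_\nu(x)$ be the largest dimension of a subspace of $\mathcal H$ whose nonzero members satisfy
$$J(h)<x^{2m}\int h^2\,d\nu.\tag{3.3}$$
This count is monotone in $\nu$. It drops by at most $d$ if $\mathcal H$ is replaced by a subspace of codimension $d$. Moreover,
$$N_{G_n}(x)=\#\{j:\rho_j<x^{2m}\}.$$
Indeed, on a subspace satisfying (3.3) with $\nu=G_n$, evaluation at the knots is one-to-one, and the nonzero image vectors satisfy $J(h_y)<x^{2m}\|y\|_n^2$. Conversely, the interpolants of the eigenvectors with $\rho_j<x^{2m}$ span such a subspace.

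Say that $h$ is *flat* at a point if $h,h',\dots,h^{(m-1)}$ all vanish there.

*Step 1: $N_{G_n}(x)\le2m(x+1)$ for all $x>0$.* Let $p=\lceil x\rceil$. Cut $[0,1]$ at the points $0,1/p,\dots,1$ and at the quantiles of $G_n$ of orders $1/p,\dots,(p-1)/p$. There are at most $2p$ cut points. Each open interval $U$ between consecutive cut points has length at most $1/p$ and $G_n$-mass at most $1/p$.

If $h$ is flat at every cut point, Taylor's formula and the Cauchy–Schwarz inequality give $h^2\le p^{1-2m}\int_U(h^{(m)})^2$ on $U$. Summing over $U$ gives $\|h\|_n^2\le p^{-2m}J(h)$, so (3.3) fails. These functions form a subspace of codimension at most $2mp$, which proves the bound.

*Step 2: $N_G(x)\sim cx$ as $x\to\infty$.* Fix $p$ and divide $[0,1]$ into $p$ equal intervals. Let $\nu$ have a density $\omega$ equal to a constant $\omega_i>0$ on the $i$th interval. The functions in $\mathcal H$ that are flat at $0,1/p,\dots,1$ have codimension at most $m(p+1)$ in $\mathcal H$. They also have codimension at most $m(p+1)$ in the direct sum of the periodic Sobolev spaces of the $p$ intervals, where $J$ is computed piece by piece.

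On that direct sum, Fourier series diagonalize both sides of (3.3). The count there is the number of pairs $(i,j)$ with $1\le i\le p$, $j\in\mathbb Z$ and $(2\pi pj)^{2m}<x^{2m}\omega_i$. Hence
$$N_\nu(x)=\frac x\pi\int_0^1\omega^{1/(2m)}\,dt+O(1)\qquad(x\to\infty).$$
Now approximate $g$ uniformly from above and below by such step functions.

*Step 3: the traces.* Put $\delta=\lambda^{1/(2m)}$, fix $s>0$, and let $x=s/\delta$. Then $x\to\infty$, and $\epsilon=CD_nx\to0$ by (C2). Lemma 3.1, with $x^{-2m}$ in place of $\lambda$, gives
$$\big|\|h\|_n^2-\|h\|_G^2\big|\le\epsilon\big(\|h\|_G^2+x^{-2m}J(h)\big).$$
Substituting this in (3.3), with $\theta^{2m}=(1+\epsilon)/(1-\epsilon)$, we get
$$N_G(x/\theta)\le N_{G_n}(x)\le N_G(\theta x).$$
Thus $\delta N_{G_n}(s/\delta)\to cs$ by Step 2. By Step 1 it is at most $2m(s+1)$ once $\delta\le1$. Dominated convergence gives
$$\delta\operatorname{tr}A(\lambda)^k=\delta\sum_j\phi_k\big(\delta\rho_j^{1/(2m)}\big)=\int_0^\infty\delta N_{G_n}(s/\delta)\,|\phi_k'(s)|\,ds\longrightarrow c\,\ell_k.\qquad∎$$

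From here to the end of Section 4, assume (C1)–(C3). Let
$$r(\lambda)=\gamma\lambda^2+\sigma^2\mu_2(\lambda).$$
Its minimizer $\lambda_*$ solves $4m\gamma\lambda_*^2=\sigma^2\mu_2(\lambda_*)$. Put $r_*=r(\lambda_*)$. Direct substitution, using (3.2), gives
$$\lambda_*=\text{const}\cdot n^{-2m/(4m+1)},\qquad nr_*=\text{const}\cdot n^{1/(4m+1)},\tag{3.4}$$
$$\sigma^2\mu_1(\lambda_*)=Kr_*,\tag{3.5}$$
$$\frac{r(s\lambda_*)}{r_*}=\psi(s):=\frac{s^2+4m\,s^{-1/(2m)}}{4m+1}.\tag{3.6}$$
The function $\psi$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, and $\psi(1)=1$.

Set $\Lambda_n=\sqrt{\lambda_*}$ and $\mathcal I_n=[\lambda_n,\Lambda_n]$. Then $\lambda_n\ll\lambda_*\ll\Lambda_n\to0$. Every sequence with $\lambda(n)\in\mathcal I_n$ is admissible, so (C3) and Lemma 3.2 hold uniformly on $\mathcal I_n$. In particular,
$$ET_n(\lambda)=b^2(\lambda)+\frac{\sigma^2}n\operatorname{tr}A(\lambda)^2\sim r(\lambda)\quad\text{uniformly on }\mathcal I_n.\tag{3.7}$$
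Since $G$ is continuous, $D_n\ge1/(2n)$, and so (C2) gives $\lambda_n^{-1/(2m)}\ll n$. Consequently $\mu_1$ and $r$ tend to zero uniformly on $\mathcal I_n$, and $\log(\Lambda_n/\lambda_n)=O(\log n)$. Note also that $\mu_1=O(r)$ by (3.2).

**Lemma 3.3.** *Let $R(\lambda)=\|(I-A(\lambda))Y\|_n^2$. Under (C1)–(C3),*
$$\sup_{\lambda\in\mathcal I_n}\frac{\big|R(\lambda)-S_n^2-r(\lambda)+2\sigma^2\mu_1(\lambda)\big|}{r(\lambda)}\xrightarrow{P}0.$$

*Proof.* Put $Q=R-S_n^2$ and $q=r-2\sigma^2\mu_1$. With $A=A(\lambda)$ and $M=2A-A^2$,
$$Q=b^2+\tfrac2n\,\mathbf f'(I-A)^2e-\tfrac1n\,e'Me.$$
Hence $EQ=ET_n-2\sigma^2\operatorname{tr}A/n=q+o(r)$ uniformly on $\mathcal I_n$. Because $0\le A\le I$, the term linear in $e$ has variance at most $4\sigma^2b^2/n$. Because $0\le M\le2A$,
$$\operatorname{Var}(e'Me)=\operatorname{Var}(e_1^2)\sum_iM_{ii}^2+2\sigma^4\sum_{i\ne j}M_{ij}^2\le2Ee_1^4\operatorname{tr}M^2\le8Ee_1^4\operatorname{tr}A^2.$$
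By (3.7), $\operatorname{Var}Q=O(r/n)$ uniformly on $\mathcal I_n$.

Divide $\mathcal I_n$ by a geometric grid with $\lceil(\log n)^2\rceil$ steps, including both endpoints. For each $\eta>0$, Chebyshev's inequality and (3.4) give
$$P\big(|Q-EQ|>\eta r\text{ at some grid point}\big)=O\Big(\frac{(\log n)^2}{\eta^2\,nr_*}\Big)\to0.$$
Thus $Q=q+o_p(r)$ uniformly on the grid.

Now let $\lambda'\le\lambda\le\lambda''$, where $\lambda'$ and $\lambda''$ are adjacent grid points. By (3.1),
$$Q(\lambda')\le Q(\lambda)\le Q(\lambda'').$$
The common ratio of the grid is $1+O(1/\log n)$. Both $q$ and $r$ are linear combinations of the powers $\lambda^2$ and $\lambda^{-1/(2m)}$, and each of their terms is $O(r)$. So $q$ and $r$ vary by $o(r(\lambda))$ over $[\lambda',\lambda'']$. Both outer members of the last display are therefore $q(\lambda)+o_p(r(\lambda))$, uniformly in $\lambda$. ∎

## 4. Proof of Theorem 2.1

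*The minimum risk.* By (3.1),
$$ET_n(\lambda)\ge\frac{\sigma^2}n\operatorname{tr}A(\lambda_n)^2\sim\sigma^2\mu_2(\lambda_n)\gg r_*\qquad\text{for }\lambda\le\lambda_n,$$
$$ET_n(\lambda)\ge b^2(\Lambda_n)\sim\gamma\Lambda_n^2\gg r_*\qquad\text{for }\lambda\ge\Lambda_n.$$
Together with (3.7), this shows that $\lambda^o\in\mathcal I_n$ for large $n$, and that
$$ET_n(\lambda^o)\sim ET_n(\lambda_*)\sim r_*.\tag{4.1}$$

*The minimum of $V$.* Let $\tau=\operatorname{tr}A(\lambda)/n$. Uniformly on $\mathcal I_n$ we have $\tau\sim\mu_1\to0$. Also $R=\sigma^2+o_p(1)$ uniformly there, by Lemma 3.3 and the law of large numbers for $S_n^2$. Using Lemma 3.3 again,
$$V=\frac R{(1-\tau)^2}=R+2\sigma^2\mu_1+o_p(r)=S_n^2+r\,[1+o_p(1)]\quad\text{uniformly on }\mathcal I_n.\tag{4.2}$$
For all $\lambda\in[\Lambda_n,\infty]$, (3.1) gives
$$V(\lambda)\ge R(\lambda)\ge R(\Lambda_n)=S_n^2+\gamma\Lambda_n^2[1+o_p(1)],$$
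where the last step uses Lemma 3.3 and $\mu_1(\Lambda_n)\ll\Lambda_n^2$. With probability tending to one, this exceeds $V(\lambda_*)=S_n^2+r_*[1+o_p(1)]$. Thus $P(\hat\lambda\in\mathcal I_n)\to1$.

The inequality $V(\hat\lambda)\le V(\lambda_*)$, with (4.2) and (3.6), now yields $\psi(\hat\lambda/\lambda_*)\le1+o_p(1)$. Hence $\hat\lambda/\lambda_*\xrightarrow{P}1$, and by (3.5),
$$r(\hat\lambda)=r_*[1+o_p(1)],\qquad\sigma^2\mu_1(\hat\lambda)=Kr_*[1+o_p(1)].\tag{4.3}$$

*Conclusion.* We have $\hat\sigma^2=R(\hat\lambda)/(1-\tau(\hat\lambda))\xrightarrow{P}\sigma^2$. So $\hat\sigma^2\tau(\hat\lambda)=Kr_*[1+o_p(1)]$ by (4.3). In view of (4.1), this is (1.3).

Likewise, Lemma 3.3 and (4.3) give
$$\hat S_n^2=\frac{R(\hat\lambda)}{1-\mathcal C\tau(\hat\lambda)}=R(\hat\lambda)+\mathcal CKr_*+o_p(r_*)=S_n^2+(1-2K+\mathcal CK)\,r_*+o_p(r_*),$$
and $1-2K+\mathcal CK=0$. This is the first half of (1.4). The second half follows from it by (4.2) and (4.3). ∎

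## 5. Bias of a spline under the boundary conditions

It remains to verify (C3) for the functions in Theorem 1.1.

**Theorem 5.1.** *Assume (C2). If $f\in W_2^{2m}[0,1]$ satisfies (1.2) and $J(f)>0$, then (C3) holds with*
$$\gamma=\int_0^1\frac{(f^{(2m)})^2}{g}\,dt.$$

*Proof.* Let $u=(-1)^mf^{(2m)}/g$, so that $\gamma=\|u\|_G^2$. Integrate by parts $m$ times. The boundary terms vanish by (1.2), and
$$J(f,h)=\langle u,h\rangle_G\qquad(h\in\mathcal H).$$
Taking $h=f$ shows that $\gamma>0$.

Let $\lambda$ be admissible, and let $\bar f$ be the spline fitted to the noiseless data $\mathbf f$. Put $w=(f-\bar f)/\lambda$. Then $b^2(\lambda)=\lambda^2\|w\|_n^2$, so we must show that $\|w\|_n\to\|u\|_G$. The normal equations $\langle f-\bar f,h\rangle_n=\lambda J(\bar f,h)$ can be written as
$$\langle w,h\rangle_n+\lambda J(w,h)=\langle u,h\rangle_G\qquad(h\in\mathcal H).$$

Fix $v\in\mathcal H$ and take $h=w-v$. With $\epsilon=CD_n\lambda^{-1/(2m)}\to0$, Lemma 3.1 and the Cauchy–Schwarz inequality give
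$$\|h\|_n^2+\lambda J(h)=\langle u,h\rangle_G-\langle v,h\rangle_n-\lambda J(v,h)\le\beta\,\|h\|_\lambda,$$
where
$$\beta=\|u-v\|_G+\epsilon\|v\|_\lambda+\sqrt{\lambda J(v)}\longrightarrow\|u-v\|_G.$$
Lemma 3.1 also gives $(1-\epsilon)\|h\|_\lambda^2\le\|h\|_n^2+\lambda J(h)$. Combining the two bounds, $\|w-v\|_n\le\beta/\sqrt{1-\epsilon}$. Since $\|v\|_n\to\|v\|_G$, the triangle inequality yields
$$\limsup_{n\to\infty}\big|\,\|w\|_n-\|u\|_G\big|\le2\|u-v\|_G.$$
The right side can be made arbitrarily small, because $\mathcal H$ is dense in $L^2(G)$. ∎

**Proof of Theorems 1.1 and 1.2.** Call a design of size $n$ *good* if $D_n\le n^{-9/20}$. By (2.1), the random design fails to be good with probability at most $2\exp(-2n^{1/10})$.

Since $\lambda_n^{-1/(2m)}$ has order $n^{2/5}$ and $4m/5>2m/(4m+1)$, every sequence of good designs satisfies (C2). By Theorem 5.1 it also satisfies (C3), and $\gamma$, $\lambda_*$ and $r_*$ do not depend on the designs. So (1.3), (1.4) and (4.1) hold along every sequence of good designs, and hence uniformly over good designs. Integrating over the knots proves both theorems when $ET_n$ is conditional on the knots.

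For the averaged risk, note that the conditional risk never exceeds $\sup f^2+\sigma^2$. The designs that are not good therefore contribute $o(r_*)$ to the average. By the uniform version of (4.1), the averaged risk is at least $r_*[1-o(1)]$, uniformly in $\lambda$, and is at most $r_*[1+o(1)]$ at $\lambda_*$. Its minimum is thus also asymptotic to $r_*$, and the limits (1.3) and (1.4) are unchanged. ∎

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2, 295–317.

Courant, R. and Hilbert, D. (1953). *Methods of Mathematical Physics*, Vol. I. Interscience.

Cox, D. D. (1984). Gaussian approximation of smoothing splines. Technical Report 743, Department of Statistics, University of Wisconsin, Madison.

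Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.* 24, 375–382.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51, 220–237.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Naimark, M. A. (1967). *Linear Differential Operators*, Part I. Ungar.

[N] Nychka, D. The mean posterior variance of a smoothing spline and a consistent estimate of the mean squared error. Institute of Statistics Mimeograph Series no. 1688, North Carolina State University.

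Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428.

Speckman, P. (1983). Efficient nonparametric regression with cross validated smoothing splines. Unpublished manuscript.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* 13, 970–983.

Utreras, F. (1983). Natural spline functions, their associated eigenvalue problem. *Numer. Math.* 42, 107–118.

Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. Roy. Statist. Soc. B* 40, 364–372.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45, 133–150.
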